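\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ev}{\operatorname{ev}}
\newcommand{\cav}{\operatorname{cav}}
\newcommand{\qcav}{\operatorname{qcav}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Prices for a Partially Credible Expert:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Lei (2023a) find the optimal prices, profit and disclosure of an expert
who sells two treatments and, with some probability, can secretly falsify his
diagnostic report. In their model the serious treatment has the higher cost and
the higher surplus, and the expert's preferred equilibrium is played. We give a
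short proof of their main result from the definition of equilibrium alone. An
expert who earns more than the surplus of the minor treatment must push the
serious treatment whenever he is free to lie, and the resulting overtreatment
caps his profit at all prices simultaneously. When credibility exceeds a
threshold, the cap is attained, and the conditions for equality determine the
prices and force a fully-revealing experiment.

\bigskip
\noindent\textbf{Keywords:} Credence Goods, Limited Commitment, Persuasion,
Overtreatment

\noindent\textbf{JEL Code:} D82, D83, L12
\end{abstract}

\section{Introduction}

In a credence goods market, the buyer depends on the seller to tell her what
she needs. A patient whose operation succeeds may never learn that a pill would
have done as well. A seller who earns more from the operation is therefore
tempted to recommend it too often, and monitoring removes this temptation only
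some of the time.

Hu and Lei (2023a) study such a market with two problem types and two
treatments, where the serious treatment is costlier and generates more surplus.
The expert chooses prices and an experiment. With probability $\chi\in(0,1)$,
his \emph{credibility}, he must report the result truthfully, and the client
cannot tell whether he is so bound. Their main result, Proposition~3, describes
the expert's preferred equilibrium. Up to a threshold of credibility, he earns
the surplus of the minor treatment. Above it, he earns strictly more, and his
optimal price list is unique.

This paper gives a simpler proof of that result. The original argument
calculates the expert's value price list by price list, using the general
characterization of Lipnowski, Ravid, and Shishkin (2022). It then maximizes
this discontinuous function by eliminating regions of prices. We skip both
steps. If the expert earns more than the surplus of the minor treatment, every
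message he sends when free to lie must be one that can sell the serious
treatment. The client never pays more than a treatment is worth to her in
expectation, so the expert bears the cost of the unnecessary treatments. This
gives one inequality that is valid at every price list. Two explicit equilibria
show that the resulting bound is attained. Above the threshold, uniqueness of
the prices and full revelation are simply the conditions for equality.

\subsection{Literature}

The study of credence goods goes back to Darby and Karni (1973), and Dulleck
and Kerschbamer (2006) survey it. The closest work is Hu and Lei (2023a), whose
proof is the only earlier one we know. The model, the result and the optimal
strategies are theirs, and our contribution is the argument for optimality and
uniqueness. Lemma~\ref{lem:bound} below replaces their Lemma~1, their
Propositions~1 and~2, the four claims of their Appendix~A.4, and their appeal to
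Theorem~1 of Lipnowski, Ravid, and Shishkin (2022). We use none of these
results.

Persuasion with probabilistic commitment is studied by Min (2021),
Fr\'echette, Lizzeri, and Perego (2022), and Lipnowski, Ravid, and Shishkin
(2022). The last paper builds on the observation that a sender who is free to
lie sends only his most profitable messages, which bounds their probability from
below in each state. Our inequality~\eqref{eq:lie} is an instance of that
observation, and Hu and Lei (2023a) use it as well. Bounding a seller's profit
by the available surplus is also a standard device. We combine the two ideas
before solving for any equilibrium.

Lastly, our equilibrium for low credibility is one of cheap talk, in which the
client randomizes to keep the expert indifferent. This construction is familiar
from Lipnowski and Ravid (2020), whose approach Hu and Lei (2023b) bring to
credence goods.

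\section{Model}

We follow Hu and Lei (2023a). Client (she) has a minor problem $t_1$ or a
serious problem $t_2$. The prior is $\mu_0$, with
$\mu_0(t_2)=q_0\in(0,1)$. An uncured problem $t_i$ causes her a loss $l_i$, and
we write $l_t$ for this loss viewed as a random variable. Expert (he) offers a
minor treatment $a_1$, which cures only $t_1$, and a serious treatment $a_2$,
which cures both problems. Treatment $a_j$ costs him $c_j\ge0$.

\paragraph{Information.}
Expert announces prices $p=(p_1,p_2)\in\mathbb{R}_+^2$ and an experiment
$\xi:\{t_1,t_2\}\to\Delta M$. He then learns the problem type. With probability
$\chi\in(0,1)$ he is \emph{credible}, and Client receives a message drawn from
$\xi$. Otherwise he chooses the message himself. Client sees only the message,
and then buys $a_1$, buys $a_2$, or buys nothing ($a_0$).

Expert earns $p_j-c_j$ from a sale of $a_j$ and zero from $a_0$. Client pays the
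price of what she buys and bears any uncured loss. When she assigns probability
$q$ to $t_2$, her expected gain relative to $a_0$ is therefore
\begin{equation}\label{eq:gain}
(1-q)l_1-p_1\ \text{ from }a_1,
\qquad
\ell(q)-p_2\ \text{ from }a_2,
\end{equation}
where $\ell(q)\equiv(1-q)l_1+ql_2$.

\paragraph{Assumptions.}
The message space $M$ is finite and has at least two elements. Writing
$s_i\equiv l_i-c_i$, we assume
\[
c_2>c_1\qquad\text{and}\qquad s_2>s_1>0 .
\]
Hence $l_2>l_1$, and $\ell$ is strictly increasing. These assumptions, with
$q_0,\chi\in(0,1)$, are maintained throughout.

\subsection{Solution concept}

Let $\sigma:\{t_1,t_2\}\to\Delta M$ be the strategy of the non-credible Expert.
The problem type and the received message have joint distribution
\begin{equation}\label{eq:law}
\Pr(t,m)=\mu_0(t)\big[\chi\,\xi(m\mid t)+(1-\chi)\,\sigma(m\mid t)\big].
\end{equation}
A message is \emph{on path} if it has positive probability. Let $q(m)$ be
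Client's belief in $t_2$ after $m$, let $\rho(\cdot\mid m)$ be her mixed action,
and let $e(m)\equiv\sum_{j=1}^2\rho(a_j\mid m)(p_j-c_j)$ be Expert's payoff from
$m$.

\begin{definition}
A \emph{$p$-equilibrium} is a profile $(\xi,\sigma,\rho,q(\cdot))$ such that
\begin{enumerate}
\item $q(m)=\Pr(t_2\mid m)$ for every on-path $m$;
\item $\rho(\cdot\mid m)$ is a best response to $q(m)$ for every $m$;
\item $\sigma(\cdot\mid t)$ is supported on $\arg\max_{m\in M}e(m)$ for each $t$.
\end{enumerate}
\end{definition}

Expert's \emph{profit} is his ex ante payoff $\Pi\equiv\E[e(m)]$ under
\eqref{eq:law}.\footnote{The formula displayed in Section~2.1 of Hu and Lei
(2023a) evaluates Expert's payoff only at messages in the support of $\sigma$.
Their propositions and proofs use the expectation over both credibility types,
as we do.} His \emph{equilibrium value} $\ev^*_\chi(q_0)$ is the largest profit
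over all $p$ and all $p$-equilibria. A price list and a $p$-equilibrium that
attain it are called \emph{optimal}.

Hu and Lei confine prices to
$P=\{p\in[c_1,l_1]\times[c_2,l_2]:p_2\ge p_1\}$. Our upper bound holds on all of
$\mathbb{R}^2_+$ and our optimal price lists lie in $P$, so the results hold on
either domain.

\section{Benchmarks}\label{sec:bench}

Let $v(q;p)$ be Expert's highest payoff from a best response of Client at belief
$q$. The main result relates his value to the smallest quasiconcave and concave
majorants of $v(\cdot\,;p)$, denoted $\qcav v$ and $\cav v$. These are the
benchmarks for cheap talk (Lipnowski and Ravid, 2020) and for full commitment
(Kamenica and Gentzkow, 2011). We need only their definitions, and only at price
lists of the form
\[
p=(l_1,\ell(r)),\qquad q_0<r\le1,\qquad p_2-c_2\ge s_1 .
\]
At these prices the gains in \eqref{eq:gain} are $-ql_1$ and $(q-r)(l_2-l_1)$.
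Thus Client's optimal actions are
\begin{equation}\label{eq:br}
\{a_0,a_1\}\ \text{at }q=0,\quad
\{a_0\}\ \text{on }(0,r),\quad
\{a_0,a_2\}\ \text{at }q=r,\quad
\{a_2\}\ \text{on }(r,1].
\end{equation}
So $v$ equals $s_1$ at $0$, vanishes on $(0,r)$, and equals $p_2-c_2$ on
$[r,1]$. Its quasiconcave envelope fills the gap $(0,r)$ with the constant
$s_1$, and its concave envelope fills the gap with the chord. Therefore
\begin{equation}\label{eq:env}
\qcav v(q_0;p)=s_1,
\qquad
\cav v(q_0;p)=s_1+\frac{q_0}{r}\,(p_2-c_2-s_1).
\end{equation}

\section{Limited credibility}

\subsection{Expert's profit in $p$-equilibria}

Suppose that the experiment is truthful and that the non-credible Expert always
reports a serious problem. The probability of a serious report, and the belief
it induces, are
\[
h\equiv q_0+(1-\chi)(1-q_0),\qquad \hat q\equiv q_0/h\in(q_0,1).
\]
Let $p^*\equiv(l_1,\ell(\hat q))$, and define
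\[
G\equiv q_0(s_2-s_1)-(1-\chi)(1-q_0)(c_2-c_1),
\qquad
\chi^*(q_0)\equiv\frac{(c_2-c_1)-q_0(l_2-l_1)}{(1-q_0)(c_2-c_1)} .
\]
Since $G=q_0(l_2-l_1)-h(c_2-c_1)$, substituting for $\hat q$ and for $h$ gives
\begin{equation}\label{eq:G}
G=h\,(p_2^*-c_2-s_1)=(1-q_0)(c_2-c_1)\big(\chi-\chi^*(q_0)\big).
\end{equation}

\begin{lemma}\label{lem:bound}
Take any $p\in\mathbb{R}^2_+$ and any $p$-equilibrium with $\Pi>s_1$. Let $H$ be
the set of messages after which Client buys $a_2$ with positive probability.
\begin{enumerate}[(i)]
\item $\Pi\le s_1+G$.
\item If $\Pi=s_1+G$, then $p=p^*$ and
\[
\xi(H\mid t_1)=0,\qquad \xi(H\mid t_2)=\sigma(H\mid t_1)=\sigma(H\mid t_2)=1.
\]
Every on-path message in $H$ induces belief $\hat q$ and a sure purchase of
$a_2$. Every other on-path message induces belief $0$ and a sure purchase of
$a_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:bound}.
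\end{proof}

The two terms of $G$ compare Expert's profit with $s_1$. Selling the serious
treatment can add $s_2-s_1$ when the problem is serious, and wastes $c_2-c_1$
when it is minor. The gain occurs with probability at most $q_0$. The waste
occurs with probability at least $(1-\chi)(1-q_0)$, because the non-credible
Expert cannot resist the more profitable messages.

\subsection{Expert's equilibrium value}

We can now state Proposition~3 of Hu and Lei (2023a).

\begin{proposition}\label{prp:main}
Let $q_0,\chi\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\chi\le\chi^*(q_0)$, then every price list $p=(l_1,p_2)$ with
$l_1-c_1+c_2\le p_2\le l_2$ is optimal, and
\[
\ev^*_\chi(q_0)=\qcav v(q_0;p)=l_1-c_1 .
\]
\item If $\chi>\chi^*(q_0)$, then the unique optimal price list is
\[
p^*=\Big(l_1,\ l_1+\frac{q_0(l_2-l_1)}{1-\chi+\chi q_0}\Big),
\]
and
\begin{align*}
\ev^*_\chi(q_0)&=\cav v(q_0;p^*)=s_1+G\\
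&=\big[(l_2-l_1)-\chi(c_2-c_1)\big]q_0+(l_1-c_1)-(1-\chi)(c_2-c_1).
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The wording differs from the original in three harmless ways. First, the
original hypothesis $q_0\le\frac{c_2-c_1}{l_2-l_1}$ in (i) follows from
$0<\chi\le\chi^*(q_0)$. Second, the bound $p_2\le l_2$ is there part of the
standing restriction to $P$. Third, $p_2^*$ is there defined implicitly by
$\frac{r-q_0}{r(1-q_0)}=\chi$ with $p_2^*=\ell(r)$, and the only solution of
this equation is $r=\hat q$.

In case (ii) we have $G>0$, so Lemma~\ref{lem:bound}(ii) applies to every
optimal equilibrium. This yields Corollary~1 of Hu and Lei (2023a).

\begin{corollary}\label{cor:disclosure}
If $\chi>\chi^*(q_0)$, then in every optimal equilibrium the experiment is fully
revealing, and the non-credible Expert sends only messages that the experiment
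associates with the serious problem. Client buys $a_2$ at belief $\hat q$ with
probability $h$, and buys $a_1$ at belief $0$ otherwise.
\end{corollary}

\section{Welfare analysis}

By Proposition~\ref{prp:main} and \eqref{eq:G},
\[
\ev^*_\chi(q_0)=s_1+(1-q_0)(c_2-c_1)\max\{\chi-\chi^*(q_0),\,0\}.
\]
Expert's value is thus constant in $\chi$ up to the threshold and strictly
increasing beyond it. When $\chi>\chi^*(q_0)$, it can also be written as
\[
\underbrace{q_0s_2+(1-q_0)s_1}_{\text{first-best surplus}}
\;-\;
\underbrace{(1-\chi)(1-q_0)(c_2-c_1)}_{\text{cost of overtreatment}} .
\]
In that range Client gains nothing from Expert's services in any optimal
equilibrium. Indeed, by Corollary~\ref{cor:disclosure} and \eqref{eq:br}, buying
nothing is a best response at both of her on-path beliefs.

\section{Discussions}

The proof is short because it never asks what Expert earns at a given suboptimal
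price list. For the same reason, it does not replace the analysis of regulated
prices in Hu and Lei (2023a). We also do not revisit their results on Client's
welfare below the threshold, or their variants of the model.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Darby, M.~R., and E.~Karni (1973). Free competition and the optimal amount
of fraud. \emph{Journal of Law and Economics} 16, 67--88.
\item Dulleck, U., and R.~Kerschbamer (2006). On doctors, mechanics, and
computer specialists: The economics of credence goods. \emph{Journal of Economic
Literature} 44, 5--42.
\item Fr\'echette, G.~R., A.~Lizzeri, and J.~Perego (2022). Rules and commitment
in communication: An experimental analysis. \emph{Econometrica} 90, 2283--2318.
\item Hu, X., and H.~Lei (2023a). Credibility in credence goods markets.
arXiv:2310.09544.
\item Hu, X., and H.~Lei (2023b). Information transmission in monopolistic
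credence goods markets. arXiv:2303.13295, version of April 2023.
\item Kamenica, E., and M.~Gentzkow (2011). Bayesian persuasion. \emph{American
Economic Review} 101, 2590--2615.
\item Lipnowski, E., and D.~Ravid (2020). Cheap talk with transparent motives.
\emph{Econometrica} 88, 1631--1660.
\item Lipnowski, E., D.~Ravid, and D.~Shishkin (2022). Persuasion via weak
institutions. \emph{Journal of Political Economy} 130, 2705--2730.
\item Min, D. (2021). Bayesian persuasion under partial commitment.
\emph{Economic Theory} 72, 743--764.
\end{list}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

\emph{Part (i).} By \eqref{eq:gain}, Client buys $a_1$ only if $p_1\le l_1$. So
any action she takes other than $a_2$ pays Expert at most $s_1$. Since
$\max_m e(m)\ge\Pi>s_1$, it follows that $p_2-c_2>s_1$ and that every maximizer
of $e$ lies in $H$. Hence $\sigma(H\mid t)=1$ for both $t$, and
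\begin{equation}\label{eq:lie}
\Pr(t_1,H)\ge(1-\chi)(1-q_0).
\end{equation}
Client buys $a_2$ after $m$ only if $p_2\le\ell(q(m))$, and
$\ell(q(m))=\E[l_t\mid m]$ on path. Thus, for on-path messages,
\begin{equation}\label{eq:point}
e(m)\le s_1\ \text{ if }m\notin H,
\qquad
e(m)\le p_2-c_2\le\E[l_t\mid m]-c_2\ \text{ if }m\in H .
\end{equation}
Taking expectations, and then using $\Pr(t_2,H)\le q_0$ and \eqref{eq:lie},
\begin{equation}\label{eq:chain}
\begin{aligned}
\Pi-s_1&\le\E\big[(l_t-c_2-s_1)\,\mathbf{1}(m\in H)\big]\\
&=(s_2-s_1)\Pr(t_2,H)-(c_2-c_1)\Pr(t_1,H)\;\le\;G .
\end{aligned}
\end{equation}

\emph{Part (ii).} Equality in the last step of \eqref{eq:chain} requires
$\Pr(t_2,H)=q_0$ and $\Pr(t_1,H)=(1-\chi)(1-q_0)$. By \eqref{eq:law} and
$\chi>0$, this means $\xi(H\mid t_2)=1$ and $\xi(H\mid t_1)=0$.

Equality in the first step makes \eqref{eq:point} tight at every on-path
message. Those in $H$ therefore lead to $a_2$ for sure and satisfy
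$\ell(q(m))=p_2$. They share one belief, which must be $\Pr(t_2\mid H)=\hat q$,
so $p_2=\ell(\hat q)$. Those outside $H$ have total probability
$\chi(1-q_0)>0$, induce belief $0$, and pay exactly $s_1>0$. This is possible
only if $p_1=l_1$ and Client buys $a_1$ for sure. \qed

\subsection{Proof of Proposition~\ref{prp:main}}\label{app:main}

By Lemma~\ref{lem:bound}, no profit exceeds $s_1+\max\{G,0\}$. By \eqref{eq:G},
$G$ has the sign of $\chi-\chi^*(q_0)$. We construct equilibria that attain the
bound. Each uses two messages $m_1$ and $m_2$, and only type $t_1$ generates
$m_1$. After any message other than $m_2$, on path or not, Client holds belief
$0$ and buys $a_1$, which pays Expert $s_1$. Her actions in both constructions
are optimal by \eqref{eq:br}.

\emph{Part (i).} Here $G\le0$. Take $p=(l_1,p_2)$ with $c_2+s_1\le p_2\le l_2$,
and write $p_2=\ell(r)$. Then $1\ge r\ge\frac{c_2-c_1}{l_2-l_1}>q_0$, where the
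last inequality is $\chi^*(q_0)>0$. Let $\xi=\sigma$ send $m_2$ with probability
$1$ under $t_2$ and with probability $\frac{q_0(1-r)}{(1-q_0)r}<1$ under $t_1$,
and send $m_1$ otherwise. Then $q(m_2)=r$. After $m_2$, let Client buy $a_2$
with probability $s_1/(p_2-c_2)$ and nothing otherwise. Every message now pays
$s_1$, so $\sigma$ is optimal and $\Pi=s_1$. By \eqref{eq:env}, this equals
$\qcav v(q_0;p)$.

\emph{Part (ii).} Here $G>0$. Take $p=p^*$, let $\xi$ send $m_i$ under $t_i$,
and let $\sigma$ always send $m_2$. Then $m_2$ has probability $h$ and
$q(m_2)=\hat q$. Let Client buy $a_2$ after $m_2$. By \eqref{eq:G},
$e(m_2)=s_1+G/h>s_1$, so $\sigma$ is optimal and $\Pi=s_1+G$. By \eqref{eq:env}
with $r=\hat q$, this equals $\cav v(q_0;p^*)$, and expanding $G$ gives the
stated formula. By Lemma~\ref{lem:bound}(ii), no other price list attains this
profit. \qed

\end{document}
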